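\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{ADMM Beyond the Euclidean Norm:\\ Optimal Dimension-Free Rates and the UMD Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linearly constrained separable convex problems whose constraint space carries a non-Euclidean norm. We consider deterministic methods that solve the two ADMM subproblems exactly, with convex penalties of their choice, and we count only these subproblems. Let the constraint space be the $\ell_p$-sum, $1<p<\infty$, of arbitrarily many copies of a finite-dimensional normed space $E$. We prove that the best normalized worst-case error after $N$ subproblems of each kind lies between $\gamma_N/(42N)$ and $55\gamma_N/N$, where $\gamma_N$ is a constant of $N$-step martingale transforms in $E$. Consequently, the rate $\mathcal O(1/N)$ holds uniformly over the finite-dimensional subspaces $E$ of a Banach space if and only if that space has unconditional martingale differences (UMD). The method for general norms is conceptual. For the $\ell_p$ norm, we give an ADMM with coordinatewise penalties whose normalized error is at most $(p^*-1)/(2N)$ after $2N+1$ subproblems, in every dimension, where $p^*=\max\{p,p/(p-1)\}$. Burkholder's constant $p^*-1$ is asymptotically optimal in this bound.
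\end{abstract}

\section{Introduction}
This paper concerns the two-block convex program
\begin{equation}\label{model}
\min_{x\in\R^{q_1},\,w\in\R^{q_2}}\ \Phi(x,w):=g(x)+f(w)\quad\text{subject to}\quad Ax+Bw=b,
\end{equation}
in which $g$ and $f$ are proper, closed and convex, $A$ and $B$ are matrices with $m$ rows, and $b\in\R^m$. The alternating direction method of multipliers (ADMM) solves \eqref{model} at the ergodic rate $\mathcal O(1/N)$. The constant is independent of the dimension, provided that everything is measured in Euclidean norms.

Many applications call for other norms. Marginal errors in optimal transport are measured in $\ell_1$, capacity violations in $\ell_\infty$, and matrix residuals in Schatten norms. Transferring the Euclidean bound to $\ell_p$ costs the factor $m^{|1/2-1/p|}$. We determine, up to absolute constants, the best rate that deterministic splitting methods can attain when the constraint consists of arbitrarily many blocks, each measured in a given norm. The answer is governed by martingale transforms in that norm.

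\section{Preliminaries and assumptions}
The space $\R^m$ carries a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. For a finite-dimensional real normed space $E\ne\{0\}$, the space $\ell_p^n(E)$ is $E^n$ with the norm $(\sum_i\|s_i\|^p)^{1/p}$. Its dual is $\ell_{p'}^n(E^*)$. We write $P^*$ for the convex conjugate of a function $P$, and $\iota_C$ and $\sigma_C$ for the indicator and support functions of a set $C$. The Lagrangian of \eqref{model} is
\[
\mathbb L(x,w,y):=\Phi(x,w)+\ip{Ax+Bw-b}{y}.
\]
A \emph{penalty} is a convex function $P:\R^m\to\R$ whose conjugate is also finite everywhere. Equivalently, $P$ is finite, convex and superlinear.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item Problem \eqref{model} has a solution $(x^\star,w^\star)$, and $s^\star:=Ax^\star$ satisfies $\|s^\star\|\le R$ for a given $R>0$.
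\item For every penalty $P$, the functions $g+P\circ A$ and $f+P\circ B$ attain their minima.
\end{enumerate}
\end{assumption}

The second condition holds, for instance, if $A$ and $B$ are injective, or if $g$ and $f$ have bounded domains. Let $\Phi^\star$ be the optimal value. Given $\rho>0$, we measure accuracy by
\[
\Err_\rho(x,w):=\Phi(x,w)-\Phi^\star+\rho\|Ax+Bw-b\|=\max_{\|y\|_*\le\rho}\mathbb L(x,w,y)-\Phi^\star .
\]
If \eqref{model} has a Lagrange multiplier $y^\star$ with $2\|y^\star\|_*\le\rho$, then $\Err_\rho$ bounds both $|\Phi-\Phi^\star|$ and $\frac\rho2\|Ax+Bw-b\|$. Dividing $(A,B,b)$ by $R$ and $(g,f)$ by $R\rho$ reduces everything to $R=\rho=1$. The algorithms are stated after this normalization.

An \emph{$x$-call} with penalty $P$ returns a minimizer $x$ of $g+P\circ A$, the value $g(x)$, and a multiplier $y'$. A \emph{$w$-call} returns a minimizer $w$ of $f+P\circ B$, the value $f(w)$, and a multiplier $y''$. The multipliers satisfy
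\[
y'\in\partial P(Ax),\quad -A^\top y'\in\partial g(x),\qquad\qquad
y''\in\partial P(Bw),\quad -B^\top y''\in\partial f(w).
\]
They exist because $P$ is finite. If several answers are valid, any of them may be returned. By convexity, for all $y\in\R^m$,
\begin{equation}\label{gap}
\begin{aligned}
g(x)-g(x^\star)+\ip{Ax-s^\star}{y}&\le\ip{Ax-s^\star}{y-y'},\\
f(w)-f(w^\star)+\ip{Bw-b+s^\star}{y}&\le\ip{Bw-b+s^\star}{y-y''}.
\end{aligned}
\end{equation}
The two left-hand sides add up to $\mathbb L(x,w,y)-\Phi^\star$.

An \emph{$N$-step method} is a deterministic procedure that knows $A$, $B$, $b$ and the norm, makes at most $N$ calls of each kind, and outputs any pair $(\hat x,\hat w)$. It may choose the penalties and the order of the calls adaptively. The \emph{dimension-free minimax error} is
\[
\cE_N(E,p):=\sup_{n\ge1}\ \inf_{N\text{-step methods}}\ \sup\ \Err_1(\hat x,\hat w).
\]
The last supremum is over all problems with constraint space $\ell_p^n(E)$ that satisfy Assumption~\ref{ass} with $R=1$, and over all valid answers.

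\medskip
We next introduce the martingale constants. Let $r\in\{2,3\}$, and consider the rooted tree of depth $T$ in which every inner node has $r$ children, indexed by $\Z_r$. An \emph{$r$-adic martingale} assigns a vector to each node, so that the value at an inner node is the mean of the values at its children. Let $s_t$ be the value at depth $t$ along a uniformly random path $\omega\in\Z_r^T$, and let $\Delta s_t=s_t-s_{t-1}$. Given an element $l(\omega_1,\dots,\omega_{t-1})\in\Z_r$ for every inner node, the \emph{shift transform} of $s$ is
\[
\tilde s:=\sum_{t=1}^T\Delta s_t\bigl(\omega_1,\dots,\omega_{t-1},\ \omega_t+l(\omega_1,\dots,\omega_{t-1})\bigr).
\]
Let $\gamma_T^{(r)}(E,p)$ be the least $\gamma$ such that $\|\tilde s\|_{L^p}\le\gamma\|s_T\|_{L^p}$ for all $E$-valued $r$-adic martingales of depth $T$ and all shifts. It is positive, finite and nondecreasing in $T$. We abbreviate $\gamma_T:=\gamma_T^{(3)}$. Summing $p$-th powers over the blocks gives
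\begin{equation}\label{fubini}
\gamma_T(\ell_p^n(E),p)\le\gamma_T(E,p).
\end{equation}

For points $z_i=(s^i,y^i)\in E\times E^*$, $i\in\Z_r$, with mean $(\bar s,\bar y)$, put
\begin{equation}\label{kappa}
\kappa_l:=\frac1r\sum_{i\in\Z_r}\ip{s^{i+l}-\bar s}{y^i-\bar y},\qquad
\mu(z_0,\dots,z_{r-1}):=\max_{l\in\Z_r}\kappa_l .
\end{equation}
Since $\sum_l\kappa_l=0$, we have $\mu\ge0$ and $|\kappa_l-\kappa_{l'}|\le r\mu$. Given an $r$-adic martingale $(s,y)$ in $E\times E^*$, we attach to each inner node the numbers $\kappa_l$ and $\mu$ of its children. Let $V_t$ be the mean of $\mu$ over the nodes of depth $t-1$, and let $V(s,y):=\sum_{t=1}^TV_t$.

\begin{lemma}\label{dual}
$\gamma_T^{(r)}(E,p)=\sup\{V(s,y):\ \|s_T\|_{L^p}\le1,\ \|y_T\|_{L^{p'}}\le1\}$.
\end{lemma}
\begin{proof}
By orthogonality of martingale differences, $\Ex\ip{\tilde s}{y_T}$ is the sum over $t$ of the mean of $\kappa_l$ at depth $t-1$, where $l$ is the shift at each node. The maximum over all shifts is $V(s,y)$. Every function on $\Z_r^T$ is the terminal value of an $r$-adic martingale, so the claim follows from $L^p$--$L^{p'}$ duality.
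\end{proof}

The \emph{UMD constant} $\beta_p(X)$ of a real Banach space $X$ is the least $\beta\in[0,\infty]$ such that
$\|\sum_t\varepsilon_td_t\|_{L^p}\le\beta\|\sum_td_t\|_{L^p}$
for all finite martingale difference sequences $(d_t)$ in $L^p(X)$ and all signs $\varepsilon_t$. The space is \emph{UMD} if this constant is finite, a property that does not depend on $p$. We use two classical facts.

\begin{itemize}
\item[(F1)] (Maurey; see \cite[Section 4.2]{HNVW}.) The constant $\beta_p(X)$ is unchanged if only $2$-adic martingales are allowed. In particular, it is the supremum of $\beta_p(E)$ over the finite-dimensional subspaces $E\subset X$.
\item[(F2)] (Burkholder \cite{B84,B91}.) We have $\beta_p(\R)=p^*-1$. The function
\[
U(s,t):=p\,(1-1/p^*)^{p-1}\bigl(|t|-(p^*-1)|s|\bigr)\bigl(|s|+|t|\bigr)^{p-1}
\]
satisfies $U(s,t)\ge|t|^p-(p^*-1)^p|s|^p$ on $\R^2$, and it is concave on every line of slope $\pm1$.
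\end{itemize}

The second inequality below is the standard decoupling argument of McConnell and Hitczenko; see \cite[Section 4.4]{HNVW}.

\begin{lemma}\label{umd}
$\beta_p(E)\le\sup_T\gamma_T^{(2)}(E,p)$, and $\gamma_T(E,p)\le\beta_p(E)^2$ for all $T$.
\end{lemma}
\begin{proof}
For $r=2$ a nonzero shift changes the sign of a difference, so the first claim follows from (F1).

For the second, write $\beta=\beta_p(E)$. Multiplying a martingale by an independent random sign turns its initial value $s_0$ into a first difference. Averaging over the two signs that can be given to this difference yields $\|\sum_t\varepsilon_td_t\|_{L^p}\le\beta\|s_0+\sum_td_t\|_{L^p}$.

Let $\omega'$ be an independent copy of $\omega$, and put $d_t=\Delta s_t$ and $d_t'=\Delta s_t(\omega_1,\dots,\omega_{t-1},\omega_t')$. Reveal first the unordered pair $\{\omega_t,\omega_t'\}$ and then its order. For this filtration, the terms $\frac12(d_t+d_t')$, $\frac12(d_t-d_t')$, $t=1,\dots,T$, form a martingale difference sequence. Changing every second sign exchanges $\sum d_t$ and $\sum d_t'$. Hence $\|\sum d_t'\|_{L^p}\le\beta\|s_T\|_{L^p}$. The same argument for the shifted differences $\tilde d_t$ gives $\|\tilde s\|_{L^p}\le\beta\|\sum\tilde d_t'\|_{L^p}$. Conditionally on $\omega$, the sums $\sum\tilde d_t'$ and $\sum d_t'$ have the same law.
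\end{proof}

\section{Literature review}
The Euclidean $\mathcal O(1/N)$ rate of ADMM is due to He and Yuan \cite{HY} and to Monteiro and Svaiter \cite{MS}. Linearized variants, such as the golden ratio proximal ADMM of Chen, Gu and Yang \cite{CGY}, have cheaper subproblems, but their step-sizes depend on the operator norm of $A$. Soe and Vetrivel \cite{SV} replace this operator norm by local estimates. Related adaptive methods appear in \cite{LL,ALiA}. All these guarantees are expressed in Euclidean norms, possibly weighted. The present paper starts from \cite{SV} and examines this remaining dependence, on the norm of the space itself.

Bregman versions of ADMM and of primal--dual methods \cite{Nem,WB,CP} rely on strongly convex regularizers. By Kwapie\'n's theorem \cite{Kw}, a family of spaces and their duals can both carry $1$-strongly convex functions of uniformly bounded range on the unit balls only if the spaces are uniformly isomorphic to Euclidean spaces.

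The closest earlier work is that of Sherman \cite{Sh}, who overcame this obstacle for bilinear games between a box and a simplex. He introduced \emph{area convexity}, a three-point inequality for a joint regularizer of the primal and dual variables. Jambulapati and Tian \cite{JT} simplified the method and extended it to spectrahedra. Our inequality \eqref{three} is modelled on Sherman's. His area term is a multiple of $\kappa_1-\kappa_2$ in \eqref{kappa}, while the separate treatment of two arbitrary convex functions also brings in $\kappa_0$. Those papers, like \cite{KOS}, count matrix--vector products for explicitly given problems, which is a different cost from ours.

Euclidean lower bounds of order $1/N$ are proved in \cite{WS} for proximal oracles and in \cite{OX} for matrix--vector oracles. Non-Euclidean lower bounds for local oracles are given in \cite{GN}. Martingale inequalities are also known to govern online learning. Martingale type determines the performance of mirror descent \cite{SST}, and the UMD property characterizes certain adaptive regret bounds \cite{FRS}. From these works and from Burkholder \cite{B84,B91} we take the idea of turning a martingale inequality into a potential function. We are not aware of an earlier answer to the following question.
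\begin{quote}
For which norms can \eqref{model} be solved by splitting at a dimension-free $\mathcal O(1/N)$ rate, and what is the best rate for the other norms?
\end{quote}
Our contributions, in the model of Section~2, are the following.
\begin{itemize}
\item In Section~\ref{main}, we prove that $\cE_N(E,p)$ equals $\gamma_N(E,p)/N$ up to absolute constants, for all $E$, $p$ and $N$. The rate $\mathcal O(1/N)$ therefore holds uniformly over the finite-dimensional subspaces $E$ of a Banach space exactly when that space is UMD.
\item In Section~\ref{lp}, we give an alternating method for $\ell_p$ that stores three numbers per constraint, and we prove that $N\cE_N(\R,p)\to(p^*-1)/2$. We also derive a version in which $A$ does not couple the coordinates of the $x$-subproblem.
\end{itemize}

\section{Main results}\label{main}
We begin with a method for an arbitrary norm on $\R^m$. Fix $N$, let $\gamma$ be the constant $\gamma_N$ of $(\R^m,\|\cdot\|)$, and put
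\[
h_0(s,y):=\gamma\Bigl(\frac{\|s\|^p}{p}+\frac{\|y\|_*^{p'}}{p'}\Bigr),\qquad
h_t(z):=\inf\bigl\{\Ex\,h_0(s_t,y_t)-V(s,y)\bigr\}\quad(1\le t\le N).
\]
The infimum is over all $3$-adic martingales $(s,y)$ of depth $t$ with root value $z\in\R^m\times\R^m$. Constant martingales give $h_t\le h_0$. Lemma~\ref{dual} and Young's inequality give $h_t\ge0$. Joining three trees at a new root gives
\begin{equation}\label{three}
h_t\Bigl(\frac{z_0+z_1+z_2}{3}\Bigr)\le\frac13\sum_{i=0}^2h_{t-1}(z_i)-\mu(z_0,z_1,z_2).
\end{equation}

\begin{algo}[ADMM with adaptive penalties for an arbitrary norm]\label{alg1}
Set $G_0=0$ and $\eta=\gamma/N$. For $k=1,\dots,N$:

\noindent\textbf{Step 1} (Centre and penalty). Put $H_k=54h_{N-k}-G_{k-1}$. Choose $(u_k,v_k)$ with $H_k(u_k,v_k)\le\inf H_k+\eta$, and define
\[
P_k(a)=\sup_{s,y}\Bigl\{|\ip{a}{y-v_k}|-\tfrac14H_k(s,y)\Bigr\}.
\]
\textbf{Step 2} (Subproblems). Compute, together with their multipliers $y_k'$ and $y_k''$,
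\begin{align*}
x_k&\in\argmin_x\ \{g(x)+\ip{Ax}{v_k}+P_k(Ax-u_k)\},\\
w_k&\in\argmin_w\ \{f(w)+\ip{Bw}{v_k}+P_k(u_k+Bw-b)\}.
\end{align*}
\textbf{Step 3} (Update). Put $G_k=G_{k-1}+L_k-\eta$, where
\[
L_k(s,y)=\ip{Ax_k-s}{y-y_k'}+\ip{Bw_k-b+s}{y-y_k''}.
\]
The output is $(\bar x,\bar w)=\frac1N\sum_{k=1}^N(x_k,w_k)$.
\end{algo}

\begin{remark}
The terms $\ip sy$ cancel in $L_k$, so $L_k$ and $G_k$ are affine. The functions $h_t$ do not depend on $g$, $f$, $A$ or $B$, and no operator norm is used. We do not claim that Step~1 can be carried out efficiently for every norm.
\end{remark}

\begin{lemma}\label{young}
Suppose that $G_{k-1}\le54h_{N-k+1}$. Then $H_k\ge0$, the function $P_k$ is an even penalty, and
\begin{equation}\label{youngeq}
2P_k(s-u_k)+2P_k^*(y-v_k)\le H_k(s,y)+\eta\qquad\text{for all }s,y.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$. Since $G_{k-1}$ is affine, \eqref{three} and the hypothesis give
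\begin{equation}\label{muH}
162\,\mu(z_0,z_1,z_2)\le H(z_0)+H(z_1)+H(z_2)\qquad\text{for all }z_0,z_1,z_2.
\end{equation}
Taking three equal points shows that $H\ge0$, so the centre $z_0=(u,v)$ exists. Let $z_i=(u+a_i,v+c_i)$, $i=1,2$, be arbitrary, and put $M_{ij}=\ip{a_i}{c_j}$. From \eqref{kappa}, we have $3(\kappa_2-\kappa_0)=M_{12}-M_{11}-M_{22}$. As $|\kappa_2-\kappa_0|\le3\mu$, inequality \eqref{muH} yields
\[
18\,|M_{12}-M_{11}-M_{22}|\le H(z_0)+H(z_1)+H(z_2).
\]
Replacing $z_2$ or $z_1$ by $z_0$ gives $18|M_{ii}|\le2H(z_0)+H(z_i)$ for $i=1,2$. We add these three inequalities and use $H(z_0)\le\frac12(H(z_1)+H(z_2))+\eta$ to obtain
\[
|\ip{a_1}{c_2}|\le\frac{5H(z_0)+2H(z_1)+2H(z_2)}{18}\le\frac{H(z_1)+H(z_2)}4+\frac{5\eta}{18}.
\]
Taking the supremum over $z_2$ shows that $P(s-u)\le\frac14H(s,y)+\frac5{18}\eta$ for all $s,y$. The definition of $P$ gives $P^*(y-v)\le\frac14H(s,y)$. Thus $P$ and $P^*$ are finite, and \eqref{youngeq} holds. Finally, $P$ is a supremum of even convex functions.
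\end{proof}

\begin{theorem}\label{upper}
Under Assumption~\ref{ass}, for every norm on $\R^m$ and every $N\ge1$, Algorithm~\ref{alg1} is well defined and
\[
\Err_\rho(\bar x,\bar w)\le\frac{55\,\gamma\,R\rho}{N},\qquad\text{where }\gamma=\gamma_N\bigl((\R^m,\|\cdot\|),p\bigr).
\]
\end{theorem}
\begin{proof}
Let $R=\rho=1$. We prove by induction that $G_k\le54h_{N-k}$. For $k=0$, this is the inequality $h_N\ge0$. Assume it for $k-1$, so that Lemma~\ref{young} applies, and put
\[
d'=Ax_k-u_k,\quad e'=y_k'-v_k,\quad d''=u_k+Bw_k-b,\quad e''=y_k''-v_k .
\]
Then $e'\in\partial P_k(d')$ and $e''\in\partial P_k(d'')$. With $a=s-u_k$ and $c=y-v_k$,
\[
L_k(s,y)=\bigl[\ip{d'}{c}+\ip{a}{e'}-\ip{d'}{e'}\bigr]+\bigl[\ip{d''}{c}+\ip{-a}{e''}-\ip{d''}{e''}\bigr].
\]
In each bracket, apply the Fenchel--Young inequality to the first two products and the Fenchel--Young equality to the third. Since $P_k$ is even, each bracket is at most $P_k(a)+P_k^*(c)$. By \eqref{youngeq}, we get $L_k\le H_k+\eta$. Hence $G_k\le G_{k-1}+H_k=54h_{N-k}$.

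For $\|y\|_*\le1$, convexity and \eqref{gap} now give
\[
N\bigl(\mathbb L(\bar x,\bar w,y)-\Phi^\star\bigr)\le\sum_{k=1}^NL_k(s^\star,y)\le54h_0(s^\star,y)+N\eta\le55\gamma.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}
We now turn an arbitrary martingale into a resisting oracle in the sense of \cite{NY}. Each block of the constraint space walks down the tree. Since there are many blocks, their moves can be chosen so that all earlier answers remain valid. The rounding step is the linear-algebra argument of Beck and Fiala \cite{BF}.

\begin{theorem}\label{lower}
Let $c_2=1/2$ and $c_3=1/14$. For $r\in\{2,3\}$ and all $N,T\ge1$,
\[
\cE_N(E,p)\ge\frac{c_r\,\gamma_T^{(r)}(E,p)}{N+T+1}.
\]
\end{theorem}
\begin{proof}
Fix an $r$-adic martingale $(s,y)$ of depth $T$ with $\|s_T\|_{L^p}<1$, $\|y_T\|_{L^{p'}}<1$ and $V:=V(s,y)>0$. Put
\[
\delta=\frac{V}{N+T+1},\qquad k_t=\lfloor V_t/\delta\rfloor,\qquad\text{so that}\quad\sum_{t=1}^Tk_t\ge N+1 .
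\]
Let $n$ be even and large. We show that every $N$-step method has error at least $c_r\delta-O(1/n)$ on some problem with constraint space $\ell_p^n(E)$. The constants in $O(\cdot)$ depend only on $p$, $N$ and the martingale. By Lemma~\ref{dual}, this proves the theorem.

\smallskip\noindent\textbf{Step 1: the problems.}
We take $A=I$, $B=-I$, $b=0$, $g=\iota_C$ and $f=\sigma_D$, where $C$ and $D$ are polytopes. A valid answer $(x,\nu)$ to an $x$-call, and a valid answer $(w,d)$ to a $w$-call, are characterized by
\begin{align}
&x\in C,\quad \nu\in\partial P(x),\quad \ip{c-x}{\nu}\ge0\ \text{ for all }c\in C,\label{ansx}\\
&d\in D,\quad d\in\partial P(-w),\quad \ip{w}{d'-d}\le0\ \text{ for all }d'\in D.\label{answ}
\end{align}
The returned values are $g(x)=0$ and $f(w)=\ip wd$. An answer therefore stays valid if $C$ or $D$ is enlarged within the indicated half-space.

\smallskip\noindent\textbf{Step 2: two trees.}
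Take a second copy of the tree, with $y$ replaced by $-y$. Every inner node then has a twin, at which all the $\kappa_l$ have the opposite sign. In each pair of twins, choose one with $\kappa_0\ge0$ and call it \emph{positive}; call the other \emph{negative}. For $r=3$, exchanging the children $1$ and $2$, together with their subtrees, exchanges $\kappa_1$ and $\kappa_2$. Doing this in both twins where necessary, we may assume that $\kappa_1\ge\kappa_2$ at positive nodes, that is, $\kappa_1\ge-\kappa_0/2$. If $\mu$ denotes the weight in the original tree, then every positive node satisfies
\begin{equation}\label{pos}
\kappa_0=\mu\quad(r=2),\qquad\qquad 3\kappa_0+\kappa_1\ge\max_l|\kappa_l|\ge\mu\quad(r=3).
\end{equation}

\smallskip\noindent\textbf{Step 3: moving the blocks.}
We maintain a point $(u,v)\in E^n\times(E^*)^n$. Block $i$ \emph{sits at} a node if $(n^{1/p}u_i,n^{1/p'}v_i)$ has been set to the value of that node. Initially $n/2$ blocks sit at each root, so $\ip uv=0$. The sets $C$ and $D$ are initially empty, and each call will add at most one generating point to one of them.

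Let $J$ be a set of blocks sitting at inner nodes. For $i\in J$, let $(\Delta s^i(j),\Delta y^i(j))$ be the increment from the node of block $i$ to its child $j$. Given probability vectors $\pi_i$ on $\Z_r$, define $\xi^l$ and $\zeta^l$, for $l\in\Z_r$, to be zero outside $J$, and for $i\in J$ put
\[
\xi_i^l=n^{-1/p}\sum_j\pi_i(j)\,\Delta s^i(j+l),\qquad
\zeta_i^l=n^{-1/p'}\sum_j\pi_i(j)\,\Delta y^i(j+l).
\]
Note that $\sum_l\xi^l=0$. We impose the following conditions.
\begin{itemize}
\item[(a)] Every $\xi^l$ is orthogonal to $v$, to $D$, and to all multipliers $\nu$ returned so far. Every $\zeta^l$ is orthogonal to $u$, to $C$, and to all points $w$ returned so far.
\item[(b)] For each node, the sum of $\pi_i(j)$ over the blocks $i\in J$ at that node is independent of $j$.
\end{itemize}
These are $K=O(1)$ linear equations in $\pi$, and the uniform distributions solve them. Choose a vertex of the polytope of solutions. It has at most $|J|+K$ positive entries, so all but at most $K$ of the $\pi_i$ are point masses.

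To \emph{advance $J$ with shift $l$} means to replace $(u,v)$ by $(u+\xi^l,v+\zeta^l)$. Each block whose $\pi_i$ is a point mass moves to a child of its node. By (b), the children of a node receive equally many blocks, up to $O(1)$. The other $O(1)$ blocks are frozen from then on, and their rescaled values lie in the convex hull of the node values.

We process the depths $t=1,\dots,T$ in order. Put $k_t'=\max\{k_t,1\}$, and split the unfrozen blocks at each node of depth $t-1$ into $k_t'$ parts whose sizes differ by at most one. A \emph{round} takes one unused part from each of these nodes. The parts at positive nodes form $J^+$, and those at negative nodes form $J^-$. The round advances first $J^+$ and then $J^-$. There are $O(1)$ rounds in total.

By induction, each node of depth $t-1$ holds $n/(2r^{t-1})+O(1)$ blocks when depth $t$ is started. Hence the vectors constructed for $J^\pm$ satisfy
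\begin{equation}\label{gram}
\ip{\xi^l}{\zeta^{l'}}=\pm\bar\kappa_{l-l'}+O(1/n),
\end{equation}
where $2k_t'\bar\kappa_l$ is the mean of $\kappa_l$ over the positive nodes of depth $t-1$. By (a) and \eqref{gram}, we have $\ip uv=O(1/n)$ after every round.

Since children are equally populated up to $O(1)$, convexity of $\|\cdot\|^p$ gives $\|u\|^p\le\Ex\|s_T\|^p+O(1/n)$ at all times. The same bound holds for all the points $u+\xi^l$, and the analogous bound holds for $v$. For large $n$, all these points lie in the respective unit balls.

Call a round \emph{useful} if $k_t\ge1$. There are at least $N+1$ useful rounds. In each of them $V_t/k_t\ge\delta$, so \eqref{pos} gives
\begin{equation}\label{useful}
\bar\kappa_0\ge\delta/2\quad(r=2),\qquad\qquad 3\bar\kappa_0+\bar\kappa_1\ge\delta/2\quad(r=3).
\end{equation}

\smallskip\noindent\textbf{Step 4: answering the calls.}
We answer up to $N+1$ $x$-calls and $N$ $w$-calls. Between calls, the following properties hold.
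\begin{itemize}
\item[(i)] $\ip cv\ge c_r\delta-O(1/n)$ for all $c\in C$, and $\ip ud\le O(1/n)$ for all $d\in D$.
\item[(ii)] All earlier answers have $x\in C$ and $d\in D$, and they are valid for the sets $\conv(C\cup\{u\})$ and $\conv(D\cup\{v\})$.
\end{itemize}
By (a), advancing a set of blocks preserves (i) and (ii). Also by (a), earlier answers remain valid when a point of $u+\operatorname{span}\{\xi^l\}$ is added to $C$.

For a $w$-call, replace $D$ by $\conv(D\cup\{v\})$ and give any valid answer for this set. Since $\ip uv=O(1/n)$, both properties persist.

For an $x$-call with penalty $P$, perform rounds with shift $0$ until the next round is useful. Construct $\xi^l$ and $\zeta^l$ for its set $J^+$.

If $r=2$, replace $C$ by $\conv(C\cup\{u+\xi^0\})$, give any valid answer for this set, and advance $J^+$ with shift $0$. Property (ii) is clear. Property (i) holds because $\ip{u+\xi^0}{v+\zeta^0}\ge\delta/2-O(1/n)$, by (a), \eqref{gram} and \eqref{useful}.

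If $r=3$, put
\[
e^l=\tfrac17(3\xi^l+\xi^{l+1})=\tfrac17(4\xi^l+2\xi^{l+1}+\xi^{l+2}),\qquad\text{so that}\quad 2e^l-e^{l+1}=\xi^l .
\]
Let $(x^l,\nu^l)$ be a valid answer for $C^l=\conv(C\cup\{u+e^l\})$. The affine function $\Lambda_l(z)=\ip{z-x^l}{\nu^l}$ is nonnegative on $C^l$, by \eqref{ansx}. There are two cases.

\emph{Case 1: $x^l\in C$ for some $l$.} Since $e^l$ is a convex combination of $\xi^0,\xi^1,\xi^2$, some $j$ satisfies $\Lambda_l(u+\xi^j)\ge0$. Answer $(x^l,\nu^l)$, keep $C$, and advance $J^+$ with shift $j$. Both properties persist.

\emph{Case 2: no $x^l$ lies in $C$.} Choose $l$ with the largest value $P(x^l)$. Then
\[
\Lambda_l(x^{l+1})\le P(x^{l+1})-P(x^l)\le0 .
\]
The point $x^{l+1}$ is a convex combination of $u+e^{l+1}$, with positive weight, and of points of $C$. As $\Lambda_l\ge0$ on $C$, it follows that $\Lambda_l(u+e^{l+1})\le0$. Therefore
\[
\Lambda_l(u+\xi^l)=2\Lambda_l(u+e^l)-\Lambda_l(u+e^{l+1})\ge0 .
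\]
Answer $(x^l,\nu^l)$, replace $C$ by $C^l$, and advance $J^+$ with shift $l$. The last inequality gives (ii). Property (i) holds because, by (a), \eqref{gram} and \eqref{useful},
\[
\ip{u+e^l}{v+\zeta^l}=\tfrac17(3\bar\kappa_0+\bar\kappa_1)+O(1/n)\ge\tfrac{\delta}{14}-O(1/n).
\]

For both values of $r$, finish the round by advancing $J^-$ with shift $0$. In this advance, condition (a) refers to the updated data, including the new answer.

\smallskip\noindent\textbf{Step 5: the error.}
When the method outputs $(\hat x,\hat w)$, answer one further $x$-call, with the Euclidean penalty $P=\|\cdot-\hat x\|_2^2$. Then fix the problem given by
\[
C^\star=\conv(C\cup\{u\}),\qquad D^\star=\conv(D\cup\{v\}).
\]
These polytopes lie in the unit balls, so Assumption~\ref{ass} holds with $R=1$. By (ii), all answers are valid for this problem.

If $\hat x\notin C^\star$, the error is infinite. Otherwise the last answer must be $\hat x$ itself, so $\hat x\in C$. Since $v\in D^\star$, $\|v\|_*\le1$ and $\Phi^\star\le\sigma_{D^\star}(u)\le O(1/n)$, property (i) gives
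\[
\Err_1(\hat x,\hat w)\ge\sigma_{D^\star}(\hat w)+\ip{\hat x-\hat w}{v}-\Phi^\star\ge\ip{\hat x}{v}-O(1/n)\ge c_r\delta-O(1/n).\qedhere
\]
\end{proof}

\begin{remark}
The hard problems have $A=I$ and $B=-I$, so a proximal term can be absorbed into the penalty. Theorem~\ref{lower} therefore covers deterministic proximal and linearized ADMM with arbitrary adaptive step-sizes and positive definite weights, including the methods of \cite{CGY,SV}. The hard problems also have a Lagrange multiplier of norm at most one, because $f$ is $1$-Lipschitz.
\end{remark}

\subsection{The optimal rate and the UMD property}

\begin{theorem}\label{rate}
For every finite-dimensional normed space $E\neq\{0\}$, every $1<p<\infty$ and every $N\ge1$,
\[
\frac{\gamma_N(E,p)}{42\,N}\ \le\ \cE_N(E,p)\ \le\ \frac{55\,\gamma_N(E,p)}{N}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{upper} and \eqref{fubini}. For the lower bound, take $r=3$ and $T=N$ in Theorem~\ref{lower}, and use $2N+1\le3N$.
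\end{proof}

For a real Banach space $X\neq\{0\}$, let $\cE_N(X,p)$ be the supremum of $\cE_N(E,p)$ over its finite-dimensional subspaces $E\ne\{0\}$.

\begin{theorem}\label{char}
For every such $X$ and every $1<p<\infty$,
\[
\tfrac12\,\beta_p(X)\le\liminf_{N\to\infty}N\cE_N(X,p)\le\sup_{N\ge1}N\cE_N(X,p)\le55\,\beta_p(X)^2 .
\]
Hence $\cE_N(X,p)=\mathcal O(1/N)$ if $X$ is UMD, and $N\cE_N(X,p)\to\infty$ otherwise.
\end{theorem}
\begin{proof}
Fix $E\subset X$ and $T$. Theorem~\ref{lower} with $r=2$ gives $\liminf_NN\cE_N(X,p)\ge\frac12\gamma_T^{(2)}(E,p)$. Take the supremum over $T$ and $E$, and apply Lemma~\ref{umd} and (F1). The upper bound follows from Theorem~\ref{rate} and Lemma~\ref{umd}.
\end{proof}

\begin{remark}
The spaces $L^q$, $L^q(L^{\tilde q})$ and the Schatten classes $S^q$ are UMD for $1<q,\tilde q<\infty$ \cite{HNVW}. They therefore admit the dimension-free rate $\mathcal O(1/N)$. Uniform convexity of the block norm does not suffice, because there are uniformly convex spaces that are not UMD \cite{Bo}.
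\end{remark}

\section{A coordinatewise penalty strategy for the $\ell_p$ norm}\label{lp}
For the $\ell_p$ norm, the functions $h_t$ can be replaced by a single function of two real variables. The resulting method alternates between the two blocks, and it attains the optimal constant. Put $\beta=p^*-1$ and, with $U$ as in (F2),
\[
\phi(s,y):=\sup_{t\in\R}\Bigl\{ty-\frac{\beta^{1-p}}{p}\,U(s,t)\Bigr\},\qquad s,y\in\R .
\]

\begin{lemma}\label{phi}
We have $0\le\phi(s,y)\le\beta\bigl(|s|^p/p+|y|^{p'}/p'\bigr)$. The functions $\phi$, $\phi+sy$ and $\phi-sy$ are convex on $\R^2$.
\end{lemma}
\begin{proof}
The choice $t=0$ gives $\phi\ge0$. By (F2),
\[
\phi(s,y)\le\frac{\beta|s|^p}{p}+\sup_t\Bigl\{ty-\frac{\beta^{1-p}|t|^p}{p}\Bigr\}=\frac{\beta|s|^p}{p}+\frac{\beta|y|^{p'}}{p'} .
\]
A change of variable gives $\phi(s,y)\pm sy=\sup_t\{ty-\frac{\beta^{1-p}}{p}U(s,t\mp s)\}$. By (F2), this is a supremum of convex functions of $(s,y)$. Finally, $\phi$ is the mean of these two functions.
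\end{proof}

\begin{lemma}\label{scalar}
Let $H:\R^2\to[0,\infty)$ and $\lambda>0$ be such that $H(s,y)+\lambda sy$ is convex. Define
\[
\theta(t):=\inf_{s>t,\ y\in\R}\Bigl\{y+\frac{H(s,y)}{\lambda(s-t)}\Bigr\},\qquad
\Pi[H,\lambda](t):=\int_0^t\theta(\tau)\,d\tau .
\]
Then $\Pi[H,\lambda]$ is a penalty on $\R$. Whenever $v\in\partial\,\Pi[H,\lambda](t)$, we have
\begin{equation}\label{good}
H(s,y)+\lambda(s-t)(y-v)\ge0\qquad\text{for all }s,y\in\R .
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_-(t)=\sup_{s<t,\,y\in\R}\{y-H(s,y)/(\lambda(t-s))\}$. Then \eqref{good} is equivalent to $\theta_-(t)\le v\le\theta(t)$.

Suppose that $\theta(t)<v<\theta_-(t)$ for some $t$ and $v$. The left-hand side of \eqref{good} is then negative at a point with $s>t$ and at a point with $s<t$. Being convex, it is negative at a point with $s=t$. There it equals $H\ge0$, a contradiction. Hence $-\infty<\theta_-\le\theta<\infty$.

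Since $H\ge0$, the function $\theta$ is nondecreasing. Fixing $(s,y)$ in the two definitions gives $\limsup_{t\to-\infty}\theta(t)\le y\le\liminf_{t\to\infty}\theta_-(t)$. As $y$ is arbitrary, $\theta(t)\to\pm\infty$ when $t\to\pm\infty$. Thus $\Pi[H,\lambda]$ is a penalty.

The set of pairs $(t,v)$ satisfying \eqref{good} is closed, contains the graph of $\theta$, and has convex sections for fixed $t$. It therefore contains $\{t\}\times[\theta(t-),\theta(t+)]$, and this interval is $\partial\,\Pi[H,\lambda](t)$.
\end{proof}

\begin{algo}[ADMM with coordinatewise penalties]\label{alg2}
Set $H_i=\phi/2$ for $i=1,\dots,m$. Let $\lambda_0=\lambda_N=\frac12$ and $\lambda_1=\dots=\lambda_{N-1}=1$. For $k=0,\dots,N$:

\noindent\textbf{Step 1} ($x$-update). Compute, together with its multiplier $y_k'$,
\[
x_k\in\argmin_x\Bigl\{g(x)+\sum_i\Pi[H_i,\lambda_k]\bigl((Ax)_i\bigr)\Bigr\}.
\]
Add $\lambda_k\bigl(s-(Ax_k)_i\bigr)\bigl(y-y_{k,i}'\bigr)$ to each $H_i(s,y)$.

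\noindent\textbf{Step 2} ($w$-update, omitted for $k=N$). With $\check H_i(t,y)=H_i(b_i-t,y)$, compute, together with its multiplier $y_k''$,
\[
w_k\in\argmin_w\Bigl\{f(w)+\sum_i\Pi[\check H_i,1]\bigl((Bw)_i\bigr)\Bigr\}.
\]
Subtract $\bigl(s-(b-Bw_k)_i\bigr)\bigl(y-y_{k,i}''\bigr)$ from each $H_i(s,y)$.

\noindent The output is $\bar x=\frac1N\sum_{k=0}^N\lambda_kx_k$ and $\bar w=\frac1N\sum_{k=0}^{N-1}w_k$.
\end{algo}

\begin{remark}\label{store}
At all times, $H_i$ is $\frac12(\phi+\varepsilon sy)$ plus an affine function, so it is described by three numbers. Here $\varepsilon=0$ at the start and at the end. In between, $\varepsilon=1$ after an $x$-update and $\varepsilon=-1$ after a $w$-update. For $p=2$ we have $\phi=(s^2+y^2)/2$, and the updates other than the first and the last are those of the symmetric (Peaceman--Rachford) ADMM.
\end{remark}

\begin{theorem}\label{exact}
Let $\R^m$ carry the $\ell_p$ norm, $1<p<\infty$. Under Assumption~\ref{ass}, for every $N\ge1$, Algorithm~\ref{alg2} is well defined and
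\[
\Phi(\bar x,\bar w)-\Phi^\star+\rho\|A\bar x+B\bar w-b\|_p\le\frac{(p^*-1)R\rho}{2N}.
\]
Moreover, $\lim_{N\to\infty}N\cE_N(\R,p)=(p^*-1)/2$.
\end{theorem}
\begin{proof}
Let $R=\rho=1$. Initially $H_i\ge0$. By Remark~\ref{store} and Lemma~\ref{phi}, the function $H_i+\lambda_ksy$ is convex before every $x$-update. Likewise $H_i-sy$, and hence $\check H_i+ty$, is convex before every $w$-update. By induction, Lemma~\ref{scalar} applies at every update, and \eqref{good} shows that the updated functions $H_i$ are again nonnegative.

Fix $y$ with $\|y\|_{p'}\le1$, and consider $\Sigma=\sum_iH_i(s_i^\star,y_i)$. An $x$-update decreases $\Sigma$ by $\lambda_k$ times the first right-hand side of \eqref{gap}. A $w$-update decreases it by the second right-hand side. The final value of $\Sigma$ is nonnegative. Summing \eqref{gap} with these weights, and using convexity and Lemma~\ref{phi}, we obtain
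\[
N\bigl(\mathbb L(\bar x,\bar w,y)-\Phi^\star\bigr)\le\frac12\sum_i\phi(s_i^\star,y_i)\le\frac\beta2\Bigl(\frac1p+\frac1{p'}\Bigr)=\frac\beta2 .
\]
This proves the first claim and shows that $\cE_{N+1}(\R,p)\le\beta/(2N)$. Theorem~\ref{char} and (F2) give $\liminf_NN\cE_N(\R,p)\ge\beta/2$.
\end{proof}

\subsection{Decoupling the $x$-subproblem}
As in classical ADMM, the matrix $A$ couples the coordinates of $x$ in Step~1. This can be avoided by introducing one variable for each nonzero entry of $A$, in the spirit of diagonal preconditioning \cite{PC}. Put $\alpha=\max_i\sum_j|A_{ij}|$.

\begin{corollary}\label{lin}
Let Assumption~\ref{ass} hold, and suppose that $A$ has no zero row or column. Let $R_p>0$ satisfy $\sum_{i,j}|A_{ij}||x_j^\star|^p\le R_p^p$. By solving $N+1$ subproblems of the form $\min_x\{g(x)+\sum_jP_j(x_j)\}$ and $N$ of the form $\min_w\{f(w)+\sum_iQ_i((Bw)_i)\}$, with their multipliers and with scalar penalties $P_j$, $Q_i$, one obtains
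\[
\Phi(\bar x,\bar w)-\Phi^\star+\rho\|A\bar x+B\bar w-b\|_p\le\frac{(p^*-1)\,\alpha^{1/p'}R_p\,\rho}{2N}.
\]
In particular, if $m\ge8$ and $\|x^\star\|_\infty\le R_\infty$ with $R_\infty>0$, then the choice $p=\ln m$ gives
\[
\Phi(\bar x,\bar w)-\Phi^\star+\rho\|A\bar x+B\bar w-b\|_\infty\le\frac{e\,(\ln m-1)\,\alpha R_\infty\rho}{2N}.
\]
\end{corollary}
\begin{proof}
Let the vector $t$ be indexed by the pairs $(i,j)$ with $A_{ij}\ne0$, and define
\[
(A_1x)_{ij}=|A_{ij}|^{1/p}x_j,\qquad (A_2t)_i=\sum_j\operatorname{sgn}(A_{ij})\,|A_{ij}|^{1/p'}t_{ij}.
\]
Then $A=A_2A_1$ and $\|A_1x^\star\|_p\le R_p$. H\"older's inequality gives $\|A_2t\|_p\le\alpha^{1/p'}\|t\|_p$. Problem \eqref{model} is equivalent to
\[
\min_{x,\,(w,t)}\ g(x)+\bigl[f(w)+\iota_{\{A_2t+Bw=b\}}(w,t)\bigr]\quad\text{subject to}\quad A_1x-t=0 .
\]
Apply Algorithm~\ref{alg2} to this problem, with radius $R_p$ and weight $\alpha^{1/p'}\rho$.

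Each row of $A_1$ has one nonzero entry, so the $x$-subproblem has the stated form. It is solvable because $A_1$ is injective. Each column of $A_2$ has one nonzero entry, so the minimization over $t$ splits over the rows of $A$. Each of these minima is attained and is a finite, convex, superlinear function $Q_i$ of $(Bw)_i$. The remaining problem in $w$ is solvable by Assumption~\ref{ass}.

The averages satisfy $A\bar x+B\bar w-b=A_2(A_1\bar x-\bar t)$, so Theorem~\ref{exact} gives the first bound. For the second, note that $p=\ln m\ge2$, take $R_p=(m\alpha)^{1/p}R_\infty=e\,\alpha^{1/p}R_\infty$, and use $\|\cdot\|_\infty\le\|\cdot\|_p$.
\end{proof}

The second bound has the same order as Sherman's iteration bound for box--simplex games \cite{Sh}. Here it holds for arbitrary convex $g$ and $f$, each accessed only through its own subproblem.

\section{Conclusion}
For deterministic two-block splitting with constraint space $\ell_p^n(E)$ and arbitrarily large $n$, the optimal rate is $\gamma_N(E,p)/N$, up to absolute constants. In this model, the familiar $\mathcal O(1/N)$ rate of ADMM extends exactly to block norms from UMD spaces. For the $\ell_p$ norm, its optimal asymptotic constant is $(p^*-1)/2$. The following questions remain open.
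\begin{itemize}
\item The lower bound uses an adaptive adversary. Does it also hold for randomized methods?
\item Algorithm~\ref{alg1} is optimal only in the number of subproblems. Can its penalties be replaced by efficiently computable ones for Schatten norms?
\item Our guarantees concern averaged iterates. Is a dimension-free rate possible for a pointwise KKT residual in every UMD space?
\end{itemize}

\end{document}
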